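\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\regret}{\textup{regret}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Abandonment without Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Suppose a platform serves a user who leaves for good the first time an action
  exceeds her hidden threshold. The main result of Johari and Schmit (2018) is
  that the platform should repeat, forever, the action that is best for a single
  period. We prove this with one chain of inequalities, which gives existence,
  uniqueness and the optimal value together. The argument needs no dynamic
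  program, and it extends to adaptive policies and finite horizons. We also give
  a short proof, from Hoeffding's inequality alone, of their
  $O(\sqrt{n \log n})$ regret bound for learning across $n$ users.
\end{abstract}

\section{Introduction}

A platform often gains from asking more of a user, up to the point where she
quits. A publisher earns more from each additional e-mail until the reader
unsubscribes, and a utility saves more from each additional cut in power until
the household opts out. The platform does not know where this point lies, and
it can cross it only once.

\citet{JS} model this with a threshold $\theta$ that is drawn once and never
revealed. Each period in which the user stays carries information about
$\theta$, so a gradual increase in the action looks attractive. Their main
result (Proposition~1 of their paper) says that the optimal policy is
nevertheless constant. To prove it, they restrict to non-decreasing policies,
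write a Bellman equation whose state is the largest action tolerated so far,
rescale the value function, establish two properties of the value iterates by
induction, and pass to the limit.

In Section~\ref{sec:model}, we replace all of these steps by one observation.
To be paid in period $t$, the platform needs the user to tolerate the action of
period $t$. Seen from time zero, therefore, no period is worth more than the
one-period optimum, and a constant policy earns that optimum in every period.

In Section~\ref{sec:learning}, we turn to their main learning result
(Theorem~6 of their paper), a regret bound for UCB on a grid of actions. Here
too it helps to compare directly with the one-period optimum. We never identify
the best point of the grid, and we quote no regret bound for finite-armed bandits.

\paragraph{Related work}

The model and both results are due to \citet{JS}. Besides the proof by value
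iteration, they sketch an exchange argument. The sketch takes the existence and
monotonicity of an optimal policy for granted, and does not address uniqueness.
\citet{Rangi} add a patience budget to the model, and cite \citet{JS} for the
case without patience. In resource economics, \citet{Diekert} reaches a related
conclusion: when crossing an unknown threshold is disastrous, it is optimal to
experiment at most once. Bounding a dynamic problem by repetitions of a static
one is a familiar idea in contracting with a fixed private type \citep{BB}, and
our first proof is in that spirit. We know of no earlier use of it for the
abandonment model.

Our second proof is a shorter arrangement of known ideas. The grid and the sum
of inverse squares come from \citet{KL}, whom \citet{JS} follow; see \citet{AOS}
and \citet{CP} for other analyses of discretized UCB. The comparison of indices
and the union bound are standard \citep{ACF, BC}. Bounding an arm's gap to the
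\emph{continuous} optimum by a multiple of its confidence radius is the central
step in the analysis of the zooming algorithm \citep{KSU}. That algorithm
refines its set of arms to secure the bound. We use the fact that the fixed grid
is already fine enough.

\section{Threshold model}
\label{sec:model}

This section treats one user, whose threshold distribution and mean rewards
are known.

\subsection{Setup and notation}

The user has a threshold $\theta \sim F$. A policy is a sequence of actions
$x_0, x_1, \ldots$ in a closed set $\X \subset \mathbb{R}_+$, and the user leaves
at time $T = \min\{t : x_t > \theta\}$, with $\min \emptyset = \infty$. In each
period $t < T$ the platform collects a reward $R_t(x_t) \ge 0$. Whatever the
threshold, $R_t(x)$ has mean $r(x) < \infty$. For a discount factor
$\gamma \in (0,1)$, the value of the policy is
\begin{equation}
  \label{eq:value}
  V = \E\left[\sum_{t=0}^{T-1} \gamma^t R_t(x_t)\right].
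\end{equation}
The value of playing $x$ for a single period is\footnote{\citet{JS} write
$r(x)(1-F(x))$, which is the same when $F$ is continuous. Since the user stays
when $x = \theta$, their $F(x)$ has to be read as $\P(\theta < x)$ when there are
atoms. With this reading, $F$ is arbitrary.}
\begin{equation}
  f(x) = r(x)\, \P(\theta \ge x).
\end{equation}

\subsection{Optimal policies}

\paragraph{Fixed threshold}

We begin with the main result. It requires neither monotonicity nor continuity
of $r$.

\begin{prop}[Proposition 1 in \citealp{JS}]
  \label{thm:fixed}
  If $f$ has a unique maximizer $x^* \in \X$, then $x_t = x^*$ for all $t$ is
  the unique optimal policy, and its value is $f(x^*)/(1-\gamma)$.
\end{prop}

The whole argument is that $T > t$ implies $\theta \ge x_t$, so that
\begin{equation}
  \label{eq:chain}
  V = \sum_{t=0}^\infty \gamma^t r(x_t)\, \P(T > t)
    \le \sum_{t=0}^\infty \gamma^t f(x_t)
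    \le \frac{f(x^*)}{1-\gamma},
\end{equation}
with equality throughout exactly when every $x_t$ equals $x^*$. Formal proofs
are collected in Appendix~\ref{sec:proofs}.

The chain also explains why learning about the user does not pay. Surviving
earlier actions makes a high action safer, conditionally on survival. But the
platform reaches that position only with the probability of survival, which
cancels the gain. Working with unconditional probabilities makes this
cancellation automatic.

\paragraph{Adaptive policies and other horizons}

Because \eqref{eq:chain} treats each period separately, the weights $\gamma^t$
play no role, and the actions need not be fixed in advance. Call a policy
\emph{adaptive} if, while the user is present, $x_t$ is a measurable function of
the past rewards and a random seed. For such policies we take the threshold, the
seed and the (jointly measurable) random functions $R_0, R_1, \ldots$ to be
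independent.

\begin{prop}
  \label{thm:adaptive}
  Let $w_0, w_1, \ldots \ge 0$ be summable, and let $x^*$ maximize $f$. Every
  adaptive policy satisfies
  \begin{equation}
    \E\left[\sum_{t=0}^{T-1} w_t R_t(x_t)\right] \le f(x^*) \sum_{t=0}^\infty w_t,
  \end{equation}
  and the constant policy $x^*$ attains the bound. If the maximizer is unique,
  then any policy that attains the bound almost surely plays $x^*$ in every
  period $t \le T$ with $w_t > 0$.
\end{prop}

The idea is to look at the actions the policy would take if the user never left.
These are independent of $\theta$, so the same bound applies to each of them.
Equal weights on the first $H$ periods give average reward over a finite horizon,
a criterion that \citet{JS} leave for future work. For a fixed threshold, the
same constant policy is optimal for every $H$.

\section{Learning thresholds}
\label{sec:learning}

We now let $F$ and $r$ be unknown, so that the platform has to find $x^*$ by
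experimenting on successive users.

\paragraph{Learning setting}

There are $n$ independent and identically distributed users, served one after
another. Actions and thresholds lie in $[0,1]$, and rewards lie in $[0,M]$. Each
user is given a constant action. Action $x$ yields the normalized payoff
\begin{equation}
  Y = \ind\{\theta \ge x\}\, (1-\gamma) \sum_{t=0}^\infty \gamma^t R_t(x),
\end{equation}
which lies in $[0,M]$ and has mean $f(x)$.

\paragraph{Regret}

By Proposition~\ref{thm:fixed}, a platform that knows $F$ and $r$ earns $f(x^*)$
per user on this scale. For an algorithm $A$ that gives action $x_u$ to user
$u$, the regret of \citet{JS} is thus
\begin{equation}
  \regret_n(A) = \E\left[\sum_{u=1}^n \bigl(f(x^*) - f(x_u)\bigr)\right].
\end{equation}

\subsection{UCB strategy}

Arm $i \in \{1, \ldots, K\}$ stands for the action $i/K$. As usual, we may draw
an i.i.d.\ sequence of payoffs for each arm in advance and reveal one term per
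use. Write $\bar Y_{i,s}$ for the mean of the first $s$ terms. Let $\sigma > 0$
be any constant for which the payoffs are $\sigma$-sub-Gaussian, so that
\begin{equation}
  \label{eq:hoeffding}
  \P\bigl(|\bar Y_{i,s} - f(i/K)| > z\bigr) \le 2 e^{-s z^2/(2\sigma^2)}
  \qquad \text{for all } z > 0.
\end{equation}
By Hoeffding's inequality \citep{Hoeffding}, every $\sigma \ge M/2$ will do. This
is the only outside result we use.

UCB($\alpha$) gives user $u$ an arm that maximizes the index
\begin{equation}
  B_{i,u} = \bar Y_{i,s} + \sigma \sqrt{\frac{2\alpha \log u}{s}},
\end{equation}
where $s$ counts the earlier users of arm $i$. The index is infinite if $s = 0$,
so the first $K$ users try each arm once. The condition on $f$ is that of
\citet{JS}, written with weak inequalities so that it can hold at $x = x^*$.

\begin{assumption}
  \label{ass:quadratic}
  For some $c_1, c_2 > 0$ and all $x \in [0,1]$,
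  \begin{equation}
    c_1 (x - x^*)^2 \le f(x^*) - f(x) \le c_2 (x - x^*)^2.
  \end{equation}
\end{assumption}

\begin{theorem}[Theorem 6 in \citealp{JS}]
  \label{thm:ucb}
  Let Assumption~\ref{ass:quadratic} hold and let $\alpha > 2$. With
  $K = \Theta\bigl((n/\log n)^{1/4}\bigr)$ arms, UCB($\alpha$) has
  \begin{equation}
    \regret_n(\textup{UCB}) = O\bigl(\sqrt{n \log n}\bigr).
  \end{equation}
\end{theorem}

The original statement writes $O(\cdot)$ for the size of the grid. Its proof
takes $K = (n/\log n)^{1/4}$, and a grid of bounded size can have linear regret,
so $\Theta(\cdot)$ is what is meant.

On this grid, some arm is within $O(\sqrt{\log n / n})$ of the optimal value.
This is the order of a confidence radius after all $n$ users, so the error of
the grid can be absorbed into the radius. Outside of rare events, an arm that
falls short of $f(x^*)$ by $\Delta$ is then used $O(\log n/\Delta^2)$ times, even
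if it is the best arm. These shortfalls are exactly what
Assumption~\ref{ass:quadratic} controls. The earlier proof works instead with
gaps to the best arm, which can be arbitrarily small, and so it has to sort them
and balance two bounds for the smallest one.

\section{Conclusion}

A constant policy is optimal for a fixed threshold because it attains, in all
periods at once, a bound that holds for each period separately. Measuring every
action against the same one-period optimum also shortens the analysis of learning
across users.

\subsection{Further directions}

We have not treated the other models of \citet{JS}. When the threshold varies
over time, a constant policy runs a new risk in every period, and the first
inequality in \eqref{eq:chain} need not be tight. When the user may stay after a
crossing, later actions depend on $\theta$, and the one-period bound can fail. It
would be interesting to find a direct argument for partial learning in that
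setting.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Threshold model}

\begin{proof}[Proof of Proposition~\ref{thm:fixed}]
  We check the three steps of \eqref{eq:chain}. The equality is \eqref{eq:value}
  with the expectation taken term by term, which is allowed since rewards are
  non-negative. The first inequality holds because
  $\{T > t\} \subset \{\theta \ge x_t\}$, and it is an equality for a constant
  policy, where the two events coincide. The second holds because
  $f(x_t) \le f(x^*)$, and it is an equality if and only if $x_t = x^*$ for all $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{thm:adaptive}]
  Let $\tilde x_t$ be the action that the policy takes, with the same seed and
  the same functions $R_s$, against a user who never leaves. It depends only on
  the seed and $R_0, \ldots, R_{t-1}$, so $\tilde x_t$, $R_t$ and $\theta$ are
  independent. The two runs agree until the user leaves, that is,
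  $x_t = \tilde x_t$ for $t \le T$. Hence
  \begin{equation}
    \E\bigl[R_t(x_t)\, \ind\{T > t\}\bigr]
    \le \E\bigl[R_t(\tilde x_t)\, \ind\{\theta \ge \tilde x_t\}\bigr]
    = \E f(\tilde x_t) \le f(x^*),
  \end{equation}
  with equality for the constant policy $x^*$. Multiply by $w_t$ and sum. If the
  maximizer is unique, equality in the sum forces $\tilde x_t = x^*$ almost
  surely whenever $w_t > 0$.
\end{proof}

\subsection{Learning}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
  Say that a user of arm $i$ \emph{costs} $\Delta_i = f(x^*) - f(i/K) \le M$, so
  that regret is the expected total cost. Put
  \begin{equation}
    \epsilon = c_2/K^2, \qquad a = \epsilon \sqrt{n} + \sigma\sqrt{8\alpha \log n}.
  \end{equation}
  Call user $u$ \emph{typical} if $u > K$ and
  $|\bar Y_{i,s} - f(i/K)| \le \sigma\sqrt{2\alpha (\log u)/s}$ for all arms $i$
  and all $1 \le s < u$. By \eqref{eq:hoeffding} and a union bound, the expected
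  number of other users is at most
  $K + \sum_{u \ge 2} 2K u^{1-\alpha} \le K\alpha/(\alpha-2)$.

  Some arm $j$ lies within $1/K$ of $x^*$, and so has $\Delta_j \le \epsilon$. If
  a typical user $u$ is given arm $i$ after $s$ earlier uses of it, then
  $1 \le s \le n$ and
  \begin{equation}
    f(x^*) - \epsilon \le f(j/K) \le B_{j,u} \le B_{i,u}
    \le f(i/K) + \sigma\sqrt{\frac{8\alpha \log n}{s}}.
  \end{equation}
  Thus $\Delta_i \sqrt{s} \le a$. Each value of $s$ occurs at most once per arm.
  An arm with $\Delta_i > 0$ therefore has at most $a^2/\Delta_i^2$ typical
  users, who together cost at most $a^2/\Delta_i$.

  The users of arms within $1/K$ of $x^*$ cost at most $n\epsilon$ in total. On
  either side of $x^*$, the $m$-th remaining arm is at distance at least $m/K$,
  and so has $\Delta_i \ge c_1 m^2/K^2$. Therefore
  \begin{equation}
    \regret_n(\textup{UCB})
    \le n\epsilon + \frac{2a^2K^2}{c_1} \sum_{m=1}^\infty \frac{1}{m^2}
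      + \frac{MK\alpha}{\alpha-2}.
  \end{equation}
  Since $K^2 = \Theta(\sqrt{n/\log n})$, we have $a^2 = O(\log n)$, and each of
  the three terms is $O(\sqrt{n \log n})$.
\end{proof}

\end{document}
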